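# Exact Conditions for Learning in Bayesian Control of a Nonlinear Regression with a Scalar Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent controls a smooth nonlinear regression with $m$ unknown coefficients by choosing a scalar action. The prior on the coefficients has a density. The errors are smooth and strongly log-concave, for example normal with unknown variance. Suppose that the tangent functions of the model form an extended Chebyshev system and that two regression curves meet at most $m$ times. We prove that, under every policy, the limit belief is carried by the curves whose squared distances from the true curve are summable along the actions. The bound $m$ is best possible. When actions converge to a regular point $\bar x$ of any smooth model, learning is complete if and only if $\sum_t(x_t-\bar x)^{2(m-1)}=\infty$. In a regular, increasing model with a compactly supported prior, an agent who optimally tracks an attainable target under quadratic loss learns exactly the tangent line at the target. For every discount factor, her learning is complete with probability one if $m\le2$ and with probability zero if $m\ge3$.

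## 1. Introduction

An agent who controls a process she does not fully understand chooses her own data. A firm sees demand only at the prices it charges, and as its price settles down, new observations say less and less about the rest of the demand curve. Kiefer and Nyarko (1989a) formulate this as the control of a nonlinear regression $y=g(x,\beta)+\varepsilon$, with unknown parameters in both the mean and the error distribution. They show that beliefs converge and, under concavity, that optimal actions converge to the one-period optimum for the limit belief. They leave open when that belief is point mass at the truth, noting that actions may settle too fast to identify the parameters.

This paper determines how fast is too fast. We assume a scalar action, a smooth $g$ with $m$ coefficients, a prior density for those coefficients, and smooth strongly log-concave errors. The natural guess is that the agent discards exactly those $b$ for which
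$$\sum_t\,[g(x_t,b)-g(x_t,\beta)]^2=\infty. \tag{1.1}$$
Any one such $b$ is discarded almost surely. But there is a continuum of alternatives, and feedback can correlate the actions with the errors so as to protect one of them. We prove the following.

* Under a Chebyshev condition on the tangent functions, if two regression curves meet at most $m$ times, the limit belief gives no mass to the set where (1.1) holds. It is absolutely continuous on the remaining set, a manifold whose dimension we compute. This holds for every policy and needs no rate of divergence (Theorem 4.1). With $m+1$ crossings it can fail almost surely (Theorem 4.3).
* If actions converge to a regular point $\bar x$, then for $j<m$ the agent learns the $j$th derivative of the regression function at $\bar x$ exactly when $\sum_t(x_t-\bar x)^{2j}=\infty$ (Theorem 4.2).
* In regular, increasing models with a compactly supported prior, optimal tracking of an attainable target under quadratic loss reveals the level and slope there and no further coefficient (Theorem 5.1). In regular models with $m\ge2$ and a reward strictly monotone in the mean outcome, a policy that converges to a true stationary point of the reward also reveals the curvature (Theorem 5.2).

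For fixed designs, Wu (1981) showed that (1.1) is necessary for consistent estimation, and sufficient under further conditions. Under feedback, divergence of the smallest eigenvalue of the design matrix suffices in normal *linear* regression for almost every parameter (Sternby (1977), Rootzén and Sternby (1984); see also Kumar (1990)). That argument rests on the Kalman filter. Consistency of least squares at every parameter requires an extra logarithm (Lai and Wei (1982)). For nonlinear models under feedback, Lai (1994) and Skouras (2000) give sufficient growth conditions for least squares. Hu (1998a) gives sufficient conditions for Bayes estimates, and Hu (1998b) gives an exact condition for discrete priors.

Incomplete learning under optimal policies is studied by McLennan (1984), Easley and Kiefer (1988) and Kiefer and Nyarko (1989b). The closest recent work is Kaji, Kandori and Yamamoto (2026a,b), on simple linear regression with a normal prior and known variance. They state the exact learning criterion for that model. They also prove that optimal learning almost surely fails under a transversality condition, which excludes target tracking.

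## 2. The Problem: Uncertainty, Policies and Excitation

The action space $X$ is a compact interval, $B\subset\mathbb R^m$ is open, and $g$ is $C^\infty$ on a neighborhood of $X\times B$. We write $\nabla$ for the gradient in the coefficients. If the parameter is $\theta=(\beta,\xi)$, the agent observes
$$y_t=g(x_t,\beta)+\varepsilon_t .$$
The errors are i.i.d. with mean zero and positive density $p(\cdot\,|\xi)$. The density is measurable in $\xi$, and distinct values of $\xi$ give distinct laws.

A *policy* specifies $x_{t+1}$ as a Borel function of $y_1,\dots,y_t$. Let $\mathcal F_t$ be generated by these observations, let $\mu_t$ be the posterior, and let $E_t$ denote integration against $\mu_t$. By martingale convergence, $\mu_t$ converges weakly almost surely to $\mu_\infty$, the law of $\theta$ given $\mathcal F_\infty$. Probabilities refer to the joint law of $\theta$ and the data. Learning is *complete* if $\mu_\infty$ is point mass at $\theta$.

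Two assumptions hold throughout.

**(A1)** For each $\xi$, the score $\psi=-p'/p$ is $C^2$, $\psi'$ lies between two positive constants, and $\psi''$ is bounded. The constants may depend on $\xi$.

**(A2)** The prior law of $\beta$ given $\xi$ has a Lebesgue density.

The next two are imposed only where stated. Zeros are counted in $X$, with multiplicity.

**(A3)** For $b\in B$ and $v\ne0$, the tangent function $v\cdot\nabla g(\cdot,b)$ has at most $m-1$ zeros.

**(A4)** For $b\neq b'$, the difference $g(\cdot,b)-g(\cdot,b')$ has at most $m$ zeros.

The model is *Chebyshev* if (A3) holds and (A4) holds with $m-1$ in place of $m$. Polynomials of degree less than $m$ are an example. So, by the classical bound on zeros of exponential polynomials (Karlin and Studden (1966)), are:

* the sums $\sum_i a_ie^{c_ix}$ with $a_i\neq0$ and $c_1<c_2<\cdots$;
* the curves $\beta_1+\beta_2x^{\beta_3}$ with $x>0$ and $\beta_2\beta_3\ne0$;
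* the logistic curves $\beta_1/(1+\beta_2e^{-\beta_3x})$ with positive coefficients.

Recall that the divided differences $f[z_1,\dots,z_j]$ of a smooth function are continuous in the nodes, repeated nodes included. The first $n$ of them are zero exactly when $f$ vanishes at $z_1,\dots,z_n$ with multiplicity. In that case
$$|f(x)|\le \sup|f^{(n)}|\ \prod_{i\le n}|x-z_i|. \tag{2.1}$$

**Excitation.** The polynomials $P$ with $\sum_tP(x_t)^2<\infty$ form an ideal. Let $Q$ be its monic generator, and call $d=\deg Q\ge1$ the *order of excitation*. Put $d=\infty$ if the ideal is zero. Define also
$$h_t=\min_{z\in X^m}\ \sum_{j\le t}\ \prod_{i\le m}(x_j-z_i)^2 .$$
This sequence is nondecreasing and has bounded increments.

**Lemma 2.1.** *If $d<\infty$, all roots of $Q$ lie in $X$, and a smooth $f$ satisfies $\sum_t f(x_t)^2<\infty$ exactly when it vanishes at these roots with multiplicity. If also $x_t\to\bar x$, then $Q=(x-\bar x)^d$. The sequence $h_t$ is bounded exactly when $d\le m$.*

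*Proof.* A factor of $Q$ that is eventually bounded away from zero along the actions could be removed. This gives both statements about the roots.

If $f$ vanishes at the roots, then $|f|\le C|Q|$ by (2.1). If $f$ vanishes to too low an order at a root $z$, then $|Q(x)/(x-z)|\le C(|f(x)|+|Q(x)|)$ on $X$. Square summability of $f(x_t)$ would then contradict the minimality of $Q$.

If $d\le m$, then $h_t$ is clearly bounded. Conversely, if $h_t\le M$ for all $t$, the sets of $z$ for which the $t$th sum is at most $M$ are nonempty, compact and nested. A common point shows that $d\le m$. ∎

**Two reductions.** First, $\xi$ is always learned. If an interval with rational endpoints is visited infinitely often, the errors at the visits obey the strong law, by optional skipping. Center the observations from those visits at their mean. Their empirical law is asymptotically within Lévy distance $2\omega$ of the error law, where $\omega$ is the oscillation of $g(\cdot,\beta)$ on the interval. Shrinking the interval to $\limsup x_t$ recovers the error law. Conditioning on $\xi$ therefore leaves $\mu_\infty$ unchanged.

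Second, fix $\xi$ and a compact $K_0\subset B$. Choose a probability density $\pi=\chi^2$, with $\chi\in C_c^\infty(B)$ nonzero on $K_0$, and keep the same policy. On $\{\beta\in K_0\}$, the joint law under the original prior has a density with respect to the joint law under $\pi$, and this density depends only on $\beta$. Hence almost sure statements transfer from $\pi$. Moreover, the restriction of $\mu_\infty$ to $K_0$ is absolutely continuous with respect to the limit belief under $\pi$.

Letting $K_0$ increase to $B$, we may prove our results on arbitrary policies in the *standard setting*: $\xi$ is known and the prior is $\pi$. Note that $E|\nabla\log\pi|^2<\infty$. In this setting $b$ ranges over the compact support of $\pi$.

Write $e_j(b)=y_j-g(x_j,b)$. For a $C^1$ vector field $v$ and a Lipschitz function $\varphi$, integration by parts against the posterior gives
$$E_t[v\cdot\nabla\varphi]=-E_t\Big[\varphi\Big(\operatorname{div}v+v\cdot\nabla\log\pi+\sum_{j\le t}\psi(e_j)\,v\cdot\nabla g(x_j,b)\Big)\Big]. \tag{2.2}$$
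This is the identity behind the van Trees inequality. A first consequence is that estimation errors are never square summable.

**Lemma 2.2.** *Let $T$ be smooth with nonvanishing gradient on an open set $O\subset B$, and let $T_t$ be $\mathcal F_t$-measurable. Then $\sum_t(T_t-T(\beta))^2=\infty$ almost surely on $\{\beta\in O\}$.*

*Proof.* Take the standard setting with $\pi$ supported in $O$. In (2.2) let $v=\nabla T/|\nabla T|^2$, and let $\varphi$ be $T-T_t$ truncated at $\pm\eta t^{-1/2}$. The martingale $\sum_{j\le t}\psi(\varepsilon_j)\,v\cdot\nabla g(x_j,\beta)$ has variance at most $Ct$. Hence
$$P(|T_t-T(\beta)|<\eta t^{-1/2})\le C\eta .$$
Where the series converges, Kronecker's lemma shows that these events occur with limiting frequency one. So the series converges with probability at most $C\eta$, for every $\eta>0$. ∎

## 3. A Bound on the Residual Process

This section bounds the correlation that feedback can create between the errors and smooth functions of the actions. Assume (A3) and the standard setting. Constants $c,C>0$ depend only on $X,g,p,\pi$.

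Let $H$ be the Sobolev space $W^{m+1,2}(X)$. Its norm $\|f\|$ controls $\sup|f^{(i)}|$ for $i\le m$. Let $k_j\in H$ represent evaluation at $x_j$, so that $\|k_j\|\le C$. Put
$$\hat g_j=E_{j-1}\,g(x_j,\cdot),\qquad \rho_j(b)=g(x_j,b)-\hat g_j,\qquad w_j=\psi'(y_j-\hat g_j).$$
Then $c\le w_j\le C$, the $\rho_j$ are bounded, and $|\psi'(e_j(b))-w_j|\le C|\rho_j(b)|$. For a fixed $\kappa\ge1$ define
$$A_t=\kappa I+\sum_{j\le t}w_j\,k_j\otimes k_j,\qquad |f|_t^2=\langle A_tf,f\rangle,$$
$$F_t(b)=A_t^{-1}\sum_{j\le t}\psi(e_j(b))\,k_j,\qquad S_t(b)=|F_t(b)|_t^2 .$$
By the Cauchy–Schwarz inequality, for every $f\in H$,
$$\Big|\sum_{j\le t}\psi(e_j)f(x_j)\Big|=|\langle A_tF_t,f\rangle|\le S_t^{1/2}|f|_t . \tag{3.1}$$

Let $D_t(b,b')=\sum_{j\le t}[g(x_j,b)-g(x_j,b')]^2$. Apply (3.1) at $b$ and at $b'$ to $f=g(\cdot,b)-g(\cdot,b')$, and subtract. Since $\psi'\ge c$,
$$D_t(b,b')^2\le C\,\big(S_t(b)+S_t(b')\big)\big(D_t(b,b')+\kappa\big). \tag{3.2}$$

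The statistic $S_t$ is a Hilbert space version of the quadratic form of Lai and Wei (1982). The usual bound on it is a log-determinant, which grows at least like $\log t$ for fixed $\kappa$. The next theorem removes that growth.

**Theorem 3.1.** *Let $\tau_\kappa=\sup\{t:h_t\le\kappa\}$. For every policy, every $\kappa\ge1$ and every $t$,*
$$E\,S_{t\wedge\tau_\kappa}(\beta)\le C .$$
*Moreover, $\sup_tE_t[S_t+|\nabla\log\pi|^2]<\infty$ almost surely on $\{\tau_\kappa=\infty\}$.*

*Proof.* Since $h_{t+1}$ is $\mathcal F_t$-measurable, $\tau_\kappa$ is a stopping time. Define
$$Z_t=\sum_{j\le t}\rho_j^2\,\langle A_t^{-1}k_j,k_j\rangle,\qquad Y_t=E_t\big[1+|\nabla\log\pi|^2+\kappa\|F_t\|^2+Z_t\big].$$
In Steps 1–3 we fix a history with $h_t\le\kappa$ and drop the subscript $t$ from $A,F,S,Y$.

*Step 1: interpolation by tangent functions.* Let $z\in X^m$ attain the minimum defining $h_t$. For $f\in H$, let $\Xi_bf\in\mathbb R^m$ be the vector for which
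$$G_bf=(\Xi_bf)\cdot\nabla g(\cdot,b)$$
agrees with $f$ at $z_1,\dots,z_m$, with multiplicity. This is a linear system with matrix $\big(\partial_{b_i}g(\cdot,b)[z_1,\dots,z_j]\big)$, which is invertible by (A3). By compactness, $\Xi_b$, its derivatives in $b$, and $G_b$ are bounded uniformly in $(z,b)$. Now (2.1) gives
$$|f-G_bf|_t^2\le C(\kappa+h_t)\|f\|^2\le C\kappa\|f\|^2. \tag{3.3}$$
In particular $G_b$ is also bounded in the norm $|\cdot|_t$.

*Step 2: integration by parts.* The derivative of $F$ in a direction $v$ is $-L_b(v\cdot\nabla g)$, where
$$L_b=A^{-1}\sum_{j\le t}\psi'(e_j(b))\,k_j\otimes k_j .$$
This operator has norm at most $C$ with respect to $|\cdot|_t$.

Let $M_b$ be a $C^1$ family of operators on $H$ with $\|M_b\|+\|\nabla M_b\|\le a$. The vector field $v(b)=\Xi_bM_bF(b)$ satisfies
$$|v|\le Ca\|F\|,\qquad |\operatorname{div}v+\operatorname{tr}(M_bL_bG_b)|\le Ca\|F\| .$$
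Split $MF$ as $GMF+(I-G)MF$. Use (2.2) with $\varphi=1$ on the first part, and (3.1) and (3.3) on the second. This yields
$$|E_t\langle AF,MF\rangle|\le E_t|\operatorname{tr}(MLG)|+Ca\big(Y+\sqrt{Y\,E_tS}\,\big). \tag{3.4}$$

Take $M=I$. The operator $LG$ has rank at most $m$ and is bounded in $|\cdot|_t$, so its trace is bounded. Therefore
$$E_tS\le CY . \tag{3.5}$$

*Step 3: one period.* Put $x=x_{t+1}$, $w=w_{t+1}$ and
$$q=A^{-1}k_{t+1},\qquad \ell=q(x),\qquad \gamma=\frac{w}{1+w\ell}.$$
Then $q$ is $\mathcal F_t$-measurable, $0\le\ell\le C\|q\|\le C$, and $c_1\le\gamma\le C$ for some $c_1>0$. The rank-one update formulas are
$$A_{t+1}^{-1}=A^{-1}-\gamma\,q\otimes q,\qquad F_{t+1}(\beta)=F(\beta)+\zeta q,\qquad \zeta=\frac{\psi(\varepsilon_{t+1})}{1+w\ell}-\gamma\langle AF,q\rangle .$$

Let $\bar\gamma(b)$ be the mean of $\gamma$ given $\mathcal F_t$ and $\beta=b$. By (A1) it is bounded and $C^1$, with bounded gradient. We have $E\psi(\varepsilon)=0$ and $\langle AF,q\rangle^2\le\ell S$. So, given $\mathcal F_t$ and $\beta$, the variable $\zeta$ has mean $-\bar\gamma\langle AF,q\rangle+O(\ell)$ and second moment at most $C(1+S)$.

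Expand $\|F_{t+1}\|^2$ and apply (3.4) and (3.5) with $M_b=\bar\gamma(b)\,q\otimes q$. The result is
$$E[\kappa\|F_{t+1}(\beta)\|^2\mid\mathcal F_t]\le\kappa E_t\|F\|^2+C\kappa\|q\|^2Y+C\kappa E_t|\langle q,LGq\rangle| . \tag{3.6}$$

To bound the last term, write
$$\langle q,LGq\rangle=\langle q,(I-\kappa A^{-1})Gq\rangle+\sum_{j\le t}(\psi'(e_j)-w_j)\,(A^{-1}q)(x_j)\,(Gq)(x_j).$$
The first term is at most $C\|q\|^2$ in absolute value. For the second, put $J=\sum_{j\le t}\rho_j^2\,q(x_j)^2$. The definition of $A$ and (3.3) give, respectively,
$$\sum_{j\le t}(A^{-1}q)(x_j)^2\le C\|q\|^2/\kappa,\qquad \sum_{j\le t}(\psi'(e_j)-w_j)^2(Gq)(x_j)^2\le C(J+\kappa\|q\|^2).$$
By the Cauchy–Schwarz and Young inequalities, the last term of (3.6) is at most $C\kappa\|q\|^2+c_1E_tJ$.

The term $c_1E_tJ$ is offset by the change in $Z$, because
$$Z_{t+1}\le Z_t-c_1J+\ell\rho_{t+1}^2 .$$
It remains to bound $E_t\rho_{t+1}^2$. For $f=g(\cdot,b)-g(\cdot,b')$, inequality (3.2) gives
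$$f(x)^2\le\ell\,|f|_t^2\le C\ell\,(\kappa+S(b)+S(b')).$$
Integrating over $b$ and $b'$ shows that $\ell E_t\rho_{t+1}^2\le C\ell^2\kappa Y\le C\kappa\|q\|^2Y$.

Adding these estimates, and writing $q_{t+1}$ for $q$, we obtain
$$E[Y_{t+1}\mid\mathcal F_t]\le(1+C\kappa\|q_{t+1}\|^2)\,Y_t\qquad\text{on }\{h_t\le\kappa\}. \tag{3.7}$$

*Step 4: summation.* The update formula for $A^{-1}$ telescopes to
$$c_1\kappa\sum_{j\le t}\|q_j\|^2\le\operatorname{tr}(I-\kappa A_t^{-1}).$$
The operator on the right is dominated both by $I$ and by $\kappa^{-1}\sum_jw_jk_j\otimes k_j$. Let $H_0$ be the subspace of functions vanishing at the nodes $z$ of Step 1. It has codimension $m$. By (2.1), evaluation at $x_j$ has norm at most $C\prod_i|x_j-z_i|$ on $H_0$. Computing the trace on $H_0^\perp\oplus H_0$ bounds it by $m+Ch_t/\kappa$.

Thus the product of the factors in (3.7) up to time $\tau_\kappa$ is at most a constant. The stopped process $Y$, divided by this predictable product, is a nonnegative supermartingale starting at $1+E|\nabla\log\pi|^2$. Hence $EY_{t\wedge\tau_\kappa}\le C$, and the stopped process is bounded almost surely. Both claims now follow from (3.5). ∎

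## 4. The Limit of the Process $\{\mu_t\}$

Let
$$N=\Big\{b\in B:\ \sum_t[g(x_t,b)-g(x_t,\beta)]^2<\infty\Big\}.$$
Since $\xi$ is learned, we regard $\mu_\infty$ as a measure on $B$.

**Theorem 4.1.** *Assume (A1)–(A4). Under every policy the following hold almost surely.*

(i) *$\mu_\infty(N)=1$.*

(ii) *If $d>m$, then $N=\{\beta\}$. If $d\le m$, then $N$ is a submanifold of dimension $m-d$, and $\mu_\infty$ is absolutely continuous with respect to its surface measure.*

(iii) *In a Chebyshev model, learning is complete if and only if $d\ge m$.*

*Proof.* Work in the standard setting. By (A4), the difference of two distinct curves is a nonvanishing continuous function times a product of at most $m$ factors $x-z_i$, with $z_i\in X$. Hence
$$D_t(b,b')\ge c(b,b')\,h_t,\qquad c(b,b')>0\ \text{ for }b\ne b'. \tag{4.1}$$

Draw $\beta'$ from $\mu_\infty$, independently of $\beta$ given $\mathcal F_\infty$. It has the same joint law with the data as $\beta$, so Theorem 3.1 applies to both.

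Suppose $d>m$. Then $h_t\to\infty$, and $N=\{\beta\}$ by (4.1). Each $\tau_\kappa$ is finite, with $h_{\tau_\kappa}\ge\kappa-C$. By Fatou's lemma, $S_{\tau_\kappa}(\beta)+S_{\tau_\kappa}(\beta')$ is bounded along a random sequence of integers $\kappa\to\infty$. Along that sequence, (3.2) gives $D_{\tau_\kappa}(\beta,\beta')=O(\sqrt\kappa)$. This contradicts (4.1) unless $\beta'=\beta$.

Suppose $d\le m$. Then $\tau_\kappa=\infty$ for some integer $\kappa$. By Fatou's lemma, $S_t(\beta)+S_t(\beta')$ is bounded along a subsequence. By (3.2), the nondecreasing sequence $D_t(\beta,\beta')$ is bounded. In both cases $\beta'\in N$ almost surely, which is (i).

For the rest of (ii), let $z_1,\dots,z_d$ be the roots of $Q$, and add any nodes $z_{d+1},\dots,z_m$. By (A3), the functions $a_i(b)=g(\cdot,b)[z_1,\dots,z_i]$ are local coordinates on $B$. By Lemma 2.1, $N$ is a level set of $(a_1,\dots,a_d)$, and so a manifold of dimension $m-d$. If $d=m$, it is discrete and nothing more is needed.

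If $d<m$, take a relatively compact chart and let $v=\partial/\partial a_i$ with $i>d$. The function $v\cdot\nabla g(\cdot,b)$ vanishes at the roots of $Q$. Hence $|v\cdot\nabla g(\cdot,b)|_t$ is bounded uniformly in $t$ and in $b$ in the chart. By (2.2), (3.1) and Theorem 3.1, there is a finite random $C'$ such that
$$\Big|\int\frac{\partial\varphi}{\partial a_i}\,d\mu_t\Big|\le C'\sup|\varphi|$$
for all $t$ and all test functions $\varphi$ supported in the chart. The same bound holds for $\mu_\infty$. In the coordinates $a_{d+1},\dots,a_m$ on $N$, all first distributional derivatives of $\mu_\infty$ are therefore finite measures. Such a distribution is locally a function of bounded variation, so $\mu_\infty$ has a density.

For (iii), if $d<m$, then $\mu_\infty$ has no atoms by (ii). If $d\ge m$, a Chebyshev model has $N=\{\beta\}$, by (ii) and Lemma 2.1. ∎

Note that $d$ is computed from the actions alone. The criterion in (iii) is the same for every Chebyshev model with $m$ coefficients, and for all priors and error laws satisfying (A1) and (A2).

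When actions converge, a condition at the limit point is enough. Call $x$ *regular* if the map
$$b\mapsto\big(g,\ \partial_xg,\ \dots,\ \partial_x^{m-1}g\big)(x,b)$$
is one-to-one on $B$ with nonsingular Jacobian. In a Chebyshev model every point is regular. We use the convention $0^0=1$.

**Theorem 4.2.** *Assume (A1) and (A2). Under every policy the following hold almost surely on the event that $x_t$ converges to a regular point $\bar x$. Conclusions (i) and (ii) of Theorem 4.1 are valid. For $0\le j<m$, the law of $\partial_x^jg(\bar x,\cdot)$ under $\mu_\infty$ is point mass at its true value if $\sum_t(x_t-\bar x)^{2j}=\infty$, and has a density otherwise. In particular, learning is complete if and only if*
$$\sum_t(x_t-\bar x)^{2(m-1)}=\infty .$$

*Proof.* Let $B'$ be open with compact closure in $B$. We claim the model is Chebyshev on $X'\times B'$ for every sufficiently small interval $X'$ around $\bar x$ in $X$.

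Otherwise there is a sequence of functions, each with $m$ zeros tending to $\bar x$. Each is either a tangent function with $|v|=1$ or a quotient $[g(\cdot,b_n)-g(\cdot,b_n')]/|b_n-b_n'|$. A subsequence converges in $C^m$ to a tangent function with $|v|=1$, or to a nonzero multiple of a difference with $b\ne b'$. By Rolle's theorem the limit has an $m$-fold zero at $\bar x$, contrary to regularity.

Now fix a date $n$ and an interval $X'$ on which the restricted model is Chebyshev. Apply Theorem 4.1 to the problem that starts at date $n$, with prior $\mu_n(\cdot\mid\beta\in B')$ and with later actions projected onto $X'$. On the event that all later actions already lie in $X'$, its limit belief is $\mu_\infty(\cdot\mid B')$. Countably many pairs $(n,X')$ cover the event in the theorem. Letting $B'$ increase to $B$ gives (i) and (ii).

Finally, if $d<\infty$, then $Q=(x-\bar x)^d$. The derivatives of orders $0,\dots,m-1$ at $\bar x$ are coordinates on $B$, and $N$ fixes exactly those of order less than $d$. ∎

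For example, suppose $|x_t-\bar x|$ has exact order $t^{-\alpha}$ with $\alpha>0$. Then the agent learns exactly $\min\{m,\,1+\lfloor1/(2\alpha)\rfloor\}$ of the $m$ coordinates.

The number $m$ in (A4) cannot be increased. The construction below uses confounding actions in the sense of McLennan (1984), cycling among $m+1$ of them.

**Theorem 4.3.** *For every $m$ there is a model satisfying (A1)–(A3), with standard normal errors and with any two curves meeting at most $m+1$ times, and a policy with the following property. Almost surely (1.1) holds for every $b\ne\beta$, and yet $\mu_\infty$ has two atoms.*

*Proof.* Let $X=[0,m+2]$. Let $B$ consist of two disjoint balls, with the uniform prior. Identify each ball with the polynomials $P$ of degree less than $m$ whose coefficient vector has norm less than a small $\eta$. Put
$$g=P\ \text{ on ball }0,\qquad g=(1+x)P+\prod_{i=1}^{m+1}(x-i)\ \text{ on ball }1 .$$
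Then (A3) holds, and differences are nonzero polynomials of degree at most $m+1$.

Let $P^s_t$ be the posterior mean of $P$ given ball $s$. For small $\eta$, the curves corresponding to $P_t^0$ and $P_t^1$ cross within $1/4$ of each integer $i=1,\dots,m+1$. Let $x_{t+1}$ be the crossing near $i$, where $i$ runs cyclically through these integers.

Given either ball, the posterior is a normal law restricted to that ball, with precision at least $ctI$ for $t>m$. By the inequality of Brascamp and Lieb (1976), restriction to a convex set does not increase the covariance of a normal law. The posterior covariance is thus at most $(C/t)I$.

The two conditional predictive laws of $y_{t+1}$ have a common mean. Each is a unit normal law shifted from that mean by a bounded centered variable $e$ with $Ee^2\le C/t$. Its $\chi^2$ divergence from the unshifted law is $E\exp(ee')-1\le C/t^2$, where $e'$ is an independent copy of $e$. So the squared Hellinger distances between the two predictive laws have a bounded sum.

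Two laws of a sequence whose one-step conditional laws are equivalent and satisfy such a bound are themselves equivalent (Kabanov, Liptser and Shiryaev (1977)). The posterior odds of the two balls therefore have a finite positive limit. Hence $\mu_\infty$ has two atoms, $P^0_\infty$ and $P^1_\infty$, one of which is the truth.

The two limit curves differ at $x_{t+1}$ by $R_t(x_{t+1})$, where
$$R_t=(1+x)(P^1_\infty-P^1_t)-(P^0_\infty-P^0_t)$$
has degree at most $m$. Each $P^s_t$ is a bounded martingale given ball $s$. By equivalence, the coefficient vectors satisfy $\sum_t|R_{t+1}-R_t|^2<\infty$ almost surely.

If $\sum_tR_t(x_{t+1})^2$ were finite, interpolation at $m+1$ consecutive actions would give $\sum_t|R_t|^2<\infty$. But given ball 1, the coefficient of $x^m$ in $R_t$ is the estimation error for the top coefficient of $P$. By Lemma 2.2 this error is almost surely not square summable. By equivalence the same holds given ball 0. Thus the false atom satisfies (1.1).

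The actions have $m+1$ distinct limit points, and the two limit curves agree at them. Each ball contains only one curve with those values, so every other $b\neq\beta$ satisfies (1.1) as well. ∎

Assumption (A2) cannot simply be dropped either, as a Bayesian version of the example in Lai and Wei (1982) shows. Take simple linear regression on $X=[0,1]$ with standard normal errors. Give probability $1/2$ to $g=0$, and probability $1/2$ to $g=x-a$ with $a$ uniform on $[0,1]$. Let $x_{t+1}$ be the posterior mean of $a$ under the second hypothesis. As above, the two hypotheses give equivalent laws, so learning is incomplete. Yet $\sum_t(x_t-\bar x)^2=\infty$, by Lemma 2.2 applied under the second hypothesis.

## 5. Optimization and the Extent of Learning

The agent now has utility $u(x,y)$ and discount factor $\delta\in[0,1)$. A policy is *optimal* if, after almost every history, its continuation maximizes expected discounted utility. Throughout this section (A1) and (A2) hold and every point of $X$ is regular.

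We begin with the multiperiod control problem, studied for linear models by Zellner (1971), Taylor (1974) and Anderson and Taylor (1976).

**Theorem 5.1.** *Let $u(x,y)=-(y-y^*)^2$. Suppose the prior confines $\beta$ to a compact set $K\subset B$ and the error variance to a bounded set. Suppose $\partial_xg>0$ on $X\times K$, and that for each $b\in K$ the equation $g(x,b)=y^*$ has a root $x^*(b)$ in the interior of $X$. Then, for every $\delta$ and every optimal policy, almost surely*
$$\sum_t(x_t-x^*(\beta))^2=\infty,\qquad\sum_t(x_t-x^*(\beta))^4<\infty .$$
*If $m\le2$, learning is almost surely complete. If $m\ge3$, it is almost surely incomplete, and $\mu_\infty$ is absolutely continuous on the $(m-2)$-dimensional manifold of curves tangent to the true curve at $x^*(\beta)$.*

*Proof.* Take $y^*=0$. The error variance does not depend on the policy, so the relevant loss is $g(x,\beta)^2$. Let $\lambda_t=\min_xE_t\,g(x,\cdot)^2$. Let $W_t$ be the conditional expected discounted loss from date $t+1$ on under the optimal policy. Then $\lambda_t\le W_t\le\lambda_t/(1-\delta)$.

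Consider the following continuation. Choose a minimizer $x^\circ$, observe $y$, and thereafter use the projection of $x^\circ-\eta y$ onto $X$. Extend $g(\cdot,b)$ linearly outside $X$. Then $g^2$ has a Lipschitz derivative in $x$, and projection does not increase it. The expected loss in each later period is at most
$$\lambda_t-2\eta\,E_t[g(x^\circ,\cdot)^2\,\partial_xg(x^\circ,\cdot)]+C\eta^2\le\lambda_t-c\eta\lambda_t+C\eta^2 .$$
With $\eta$ a small multiple of $\lambda_t$, this is at most $\lambda_t-c\lambda_t^2$. Optimality gives
$$(1-\delta)W_t\le\lambda_t-\delta c\lambda_t^2 .$$

We also have $W_t\ge\lambda_t+\delta E[W_{t+1}\mid\mathcal F_t]$. For $\delta>0$ the two inequalities yield
$$E[W_{t+1}\mid\mathcal F_t]\le W_t-c(1-\delta)^2W_t^2 . \tag{5.1}$$
For $\delta=0$, we have $W_t=\lambda_t$ and the optimal action is itself a minimizer $x^\circ$, so (5.1) follows directly. Thus $W_t$ is a nonnegative supermartingale, and Jensen's inequality gives $EW_t\le C/t$.

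Put $\hat x_t=E_tx^*$. Since $E_t(x_{t+1}-x^*)^2\le CW_t$,
$$(x_{t+1}-\hat x_t)^2\le CW_t,\qquad E(\hat x_t-x^*(\beta))^2\le C/t .$$
The maximal inequalities for the supermartingale $W_t$ and the martingale $\hat x_t$ now give
$$P\Big(\sup_{t\ge n}\,(x_{t+1}-x^*(\beta))^2>n^{-2/3}\Big)\le Cn^{-1/3}.$$
By the Borel–Cantelli lemma along powers of two, $(x_t-x^*(\beta))^4=O(t^{-4/3})$ almost surely. So the second series converges.

By regularity, $\nabla x^*=-\nabla g/\partial_xg$ does not vanish. Lemma 2.2 shows that the first series diverges. Hence $d=2$, and Theorem 4.2 completes the proof. ∎

Lai and Robbins (1981) showed that the small fluctuations of an adaptive stochastic approximation scheme can identify a slope. Liu (2026) proves a result of the same kind for linear least squares regulators. Theorem 5.1 shows that these fluctuations suffice under the optimal policy in a nonlinear model, and that no discount factor makes the agent learn more. Under its assumptions, a regulator facing $\beta_1x^{\beta_2}$ learns both coefficients. One facing $\beta_1+\beta_2x^{\beta_3}$ almost surely fails to learn the exponent.

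Finally, consider an agent, such as a monopolist, whose reward is strictly monotone in the mean outcome. Put
$$U(x,s,\xi)=\int u(x,s+e)\,p(e|\xi)\,de,\qquad R(x,\theta)=U(x,g(x,\beta),\xi),\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta).$$
Under the assumptions of Kiefer and Nyarko (1989a, Theorem 5.1), which include strict concavity of $r$, optimal actions converge to the maximizer of $r(\cdot,\mu_\infty)$. Part (b) below applies whenever that maximizer is interior.

**Theorem 5.2.** *Let $m\ge2$. Suppose $U$ is $C^2$ in $(x,s)$ and $\partial_sU$ never vanishes. Under every policy the following hold almost surely on the event that $x_t$ has a limit $\bar x$.*

(a) *If $\partial_xR(\bar x,\theta)=0$, then $d\ge3$.*

(b) *Suppose the prior for $\beta$ has compact support in $B$, and $\bar x$ is an interior maximizer of $r(\cdot,\mu_\infty)$. Then either $d=1$ and $\partial_xR(\bar x,\theta)\ne0$, or $d\ge3$ and $\partial_xR(\bar x,\theta)=0$. If $m\le3$, learning is complete exactly in the second case.*

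*Proof.* (a) As in the proof of Theorem 4.2, we may assume a Chebyshev model and the standard setting. Let $\Lambda$ be the event that $\partial_xR(\bar x,\theta)=0$ and $\sum_t(x_t-\bar x)^4<\infty$. On $\Lambda$ we have $\sum_{j\le t}(x_j-\bar x)^2=o(\sqrt t)$. Also $d\le m$, so $\tau_\kappa=\infty$ for some integer $\kappa$.

Let $\Phi_t(b)=\partial_xR(x_{t+1},(b,\xi))$. By regularity there is a smooth vector field $v$ with
$$v\cdot\nabla g(\bar x,b)=0,\qquad v\cdot\nabla\partial_xg(\bar x,b)=1 .$$
Then $v\cdot\nabla\Phi_t$ converges uniformly on the support of $\pi$ to $\partial_sU(\bar x,g(\bar x,b),\xi)$, which has constant sign. On $\Lambda$ we also have $|v\cdot\nabla g(\cdot,b)|_t=o(t^{1/4})$ uniformly in $b$.

The identity (2.2) holds history by history, so $v$ may depend on $\bar x$. Apply it with $\varphi$ equal to $\Phi_t$ truncated at $\pm t^{-1/4}$. By (3.1) and Theorem 3.1,
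$$\nu_t:=\mu_t(|\Phi_t|<t^{-1/4})\to0\quad\text{on }\Lambda .$$

Let $\Lambda_t=\{|\Phi_t(\beta)|<t^{-1/4}\}$. Since $\nu_t=P(\Lambda_t\mid\mathcal F_t)$, for every $\eta>0$
$$P(\Lambda\cap\Lambda_t)\le\eta+P(\Lambda\cap\{\nu_t>\eta\}).$$
Hence $P(\Lambda\cap\Lambda_t)\to0$. But $\sum_t\Phi_t(\beta)^4<\infty$ on $\Lambda$, so there the events $\Lambda_t$ have limiting frequency one. It follows that $P(\Lambda)=0$.

(b) If $d\ge2$, Theorem 4.2 shows that $g(\bar x,\beta)$ and $\partial_xg(\bar x,\beta)$ are learned, as is $\xi$. Then $\partial_xR(\bar x,\theta)=\partial_xr(\bar x,\mu_\infty)=0$. The rest follows from (a) and Theorem 4.2. ∎

Part (a) is an almost sure relative of the $\sqrt t$ lower bounds on expected regret in dynamic pricing (Keskin and Zeevi (2014)). We do not determine the probabilities of the two cases in (b). For simple linear regression with a normal prior and known variance, Kaji, Kandori and Yamamoto (2026b) show, under their regularity conditions, that the second has probability zero.

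## 6. Conclusion

We have described the limit belief of a Bayesian agent controlling a smooth nonlinear regression with a scalar action, a prior density and smooth strongly log-concave errors. In a Chebyshev model, under any policy, the number of coordinates she learns is the smaller of $m$ and the order of excitation. The same holds in any smooth model when actions converge to a regular point. Divergence of the information series therefore suffices in these models, with no logarithmic margin, although it can fail once two curves meet $m+1$ times. Under the assumptions of Theorem 5.1, an optimal regulator has order of excitation exactly two, so she learns the whole model precisely when it has at most two coefficients. Vector actions and heavy-tailed errors are not covered.
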